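# Bounded level sets without equi-coercivity for the CVaR model of stochastic second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the τ-$R_0$ property of a nominal map, such as the mean, gives bounded level sets for the conditional value-at-risk (CVaR) model of a nonlinear stochastic complementarity problem. We assume that the nominal value is central, in the sense of half-space depth. The answer is always positive on the nonnegative orthant. On one second-order cone of dimension at least three, it is positive for nominal maps of at most quadratic growth, and no faster growth bound suffices. On every other symmetric cone, no growth bound suffices. We characterize the nominal maps that are safe for every central noise. For finite-dimensional noise on products of second-order cones, we also characterize the laws that are safe for every τ-$R_0$ map. The main tool is a description, up to constants, of the convex hulls of the sublevel sets of the Fischer–Burmeister residual in its second argument. For finite-dimensional noise, the positive results also give existence and convergence of solutions of the smoothed sample average approximations.

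**MSC:** 90C33; 90C15; 17C20

**Keywords:** Second-order cone complementarity problem; Conditional value-at-risk; Level set; τ-$R_0$ function; Sample average approximation

## 1 Introduction

Write $\mathcal K^n=\{(x_1,x_2)\in R\times R^{n-1}: \|x_2\|_2\le x_1\}$, and let $\mathcal K$ be a product of such cones. The stochastic second-order cone complementarity problem asks for an $x$ with

$$x\in\mathcal K,\qquad f(x,\omega)\in\mathcal K,\qquad \langle x,f(x,\omega)\rangle=0\quad\text{a.s.}$$

Such a point rarely exists. Luo and Zhang [7] therefore proposed the CVaR model

$$\min_{x,\ u\ge0}\ \Theta(x,u):=u+(1-\alpha)^{-1}\mathbf E[\Phi_{FB}(x,f(x,\omega))-u]_+, \tag{1.1}$$

where $\alpha\in(0,1)$ and $\Phi_{FB}$ is the Fischer–Burmeister merit function.

Level sets of such models have mostly been studied for affine maps. Chen and Fukushima [2] showed that one $R_0$ scenario suffices on the orthant. Fang et al. [4] gave a necessary and sufficient condition, and Chen et al. [3] treated monotone means. Wang et al. [11] considered second-order cones, and [13] considers symmetric cones.

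For nonlinear maps, Zhang and Chen [12] used an assumption called equi-coercivity. Luo and Zhang [7, Theorems 4.2 and 4.3] adapted it to second-order cones and combined it with the τ-$R_0$ property of one scenario $\bar\omega$. Their assumption requires that an eigenvalue of $f(x^k,\omega)$ which tends to $+\infty$ along some sequence of scenarios also does so with positive probability.

This is restrictive. Take the strongly monotone maps $f(x,\omega)=((1+\omega)x_1,x_2)$, where $\omega$ has a density with support $[-\frac12,\frac12]$. For $x_1=k$ and $\|x_2\|_2=\frac32k-\sqrt k$, the smaller eigenvalue is $\sqrt k-k(\frac12-\omega)$. It tends to $+\infty$ only at $\omega=\frac12$.

We therefore ask: *if a nominal map $F$ lies in the middle of the scenarios and is τ-$R_0$, must (1.1) have bounded level sets?* Definition 3.1 makes "in the middle" precise. The answers are as follows.

* Suppose $f$ is affine in $\omega$, the density of $\omega$ is positive near $\bar\omega$, and $F=f(\cdot,\bar\omega)$. Then the answer is yes on every symmetric cone (Theorem 4.1).
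* If $f$ is quadratic in $\omega$ and $F$ is its mean, the answer can be no. This happens even when the nominal problem has a global Lipschitz error bound (Example 4.1).
* On a nonpolyhedral product of second-order cones, a finite-dimensional noise admits a counterexample exactly when its support lies on a surface $\|B\xi\|_2=1+b^T\xi$. Here $B$ has fewer rows than the dimension of the largest block (Theorem 4.2).
* A map $F$ is safe for every central noise exactly when an explicit convexified residual is coercive (Theorem 4.3). This yields the growth thresholds in the abstract (Theorem 4.4) and covers all monotone τ-$R_0$ maps (Theorem 4.5).

In particular, one cone and a product of cones behave differently for this question.

Section 2 collects facts about Jordan algebras. Section 3 introduces the convexified residual, Sect. 4 treats level sets, and Sect. 5 treats the sampled problems. Section 6 concludes.

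## 2 Preliminaries

Let $V$ be a Euclidean Jordan algebra of dimension $n$, with unit $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and its norm. On second-order cones, this changes the usual norm only by constant factors.

We write $x\succeq y$ for $x-y\in\mathcal K$, $x_+$ for the projection onto $\mathcal K$, $x_-=(-x)_+$, and $L_ax=a\circ x$. The algebra is a product of $m$ simple algebras, and $x_{[j]}$ is the $j$th component of $x$. The cones $\mathcal K^1$ and $\mathcal K^2$ are orthants. The cones $\mathcal K^n$ with $n\ge3$ are those of the simple algebras of rank two.

We use the following facts from [5]. For the last assertion in (J4), see [6].

* **(J1)** If $z,w\in\mathcal K$ and $\langle z,w\rangle=0$, then $z\circ w=0$. We call such a pair complementary.
* **(J2)** For an idempotent $c$, the space $V$ is the orthogonal sum of the eigenspaces $V(c,1)$, $V(c,\frac12)$, $V(c,0)$ of $L_c$. The projection onto $V(c,0)$ maps $\mathcal K$ into itself.
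* **(J3)** In a simple algebra, an element of $\mathcal K$ of rank at least two lies in the relative interior of a face of dimension at least three.
* **(J4)** If $a\succeq0$, then $L_a$ is positive semidefinite. If $a,b\succeq0$ and $a^2\succeq b^2$, then $a\succeq b$.

Put

$$\Phi_{FB}(x,y)=\big\|x+y-\sqrt{x^2+y^2}\big\|^2,\qquad \phi_{NR}(x,y)=x-(x-y)_+,\qquad r=\|\phi_{NR}\|.$$

Bi et al. [1] proved that

$$(2-\sqrt2)^2r^2\le\Phi_{FB}\le(2+\sqrt2)^2r^2. \tag{2.1}$$

By Moreau's decomposition, $\phi=\phi_{NR}(x,y)$ is the unique vector for which $(x-\phi,y-\phi)$ is complementary. Thus $r$ is symmetric and $r(x,y)\ge\max\{\|x_-\|,\|y_-\|\}$. Since the projection is nonexpansive, $r$ is 1-Lipschitz in each argument. Also,

$$r(x,y)<\|x\|\quad\Longrightarrow\quad \operatorname{dist}(y,\operatorname{bd}\mathcal K)\le r(x,y), \tag{2.2}$$

because $y-\phi$ is then orthogonal to the nonzero vector $x-\phi\in\mathcal K$.

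**Definition 2.1** ([7]) Let $\tau$ denote the largest eigenvalue. A map $F:V\to V$ is τ-$R_0$ if there is no sequence with $\|x^k\|\to\infty$ along which $\tau(x^k_-)$, $\tau(F(x^k)_-)$ and $\tau(\phi_{NR}(x^k,F(x^k)))$ are all bounded above.

A real function is *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$.

**Lemma 2.1** *$F$ is τ-$R_0$ if and only if $r(x,F(x))$ is coercive.*

*Proof* A bound on $r$ bounds the three quantities in Definition 2.1.

For the converse, let $x,y\in\mathcal K$. For a suitable idempotent $c$ we have $\operatorname{tr}(x-y)_+=\langle x-y,c\rangle\le\operatorname{tr}x$, so $\operatorname{tr}\phi_{NR}(x,y)\ge0$. For arbitrary $x,y$, Lipschitz continuity then gives

$$\operatorname{tr}\phi_{NR}(x,y)\ge-\|e\|(\|x_-\|+\|y_-\|).$$

A lower bound on the trace and an upper bound on the largest eigenvalue bound the norm. □

Throughout, $\omega$ takes values in a compact set $\Omega$, and the maps $f$, $F$ and $G$ are continuous. The letter $C$ denotes constants that may change from line to line.

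## 3 CVaR model and the convexified residual

Let $s(x)=(\mathbf E\,r(x,f(x,\omega))^2)^{1/2}$. We have

$$\Theta(x,u)\ge\max\{u,\mathbf E\Phi_{FB}\},\qquad \Theta(x,0)=(1-\alpha)^{-1}\mathbf E\Phi_{FB}. \tag{3.1}$$

By (2.1), *all level sets of (1.1) are bounded if and only if $s$ is coercive.* Our results therefore apply equally to expected residual minimization.

The next definition uses Tukey's half-space depth [10].

**Definition 3.1** A point $y$ is $\varepsilon$-central for a random vector $Y$ if $Y$ falls in each closed half-space containing $y$ with probability at least $\varepsilon$. A map $F$ is *central* for $f$ if there is $\varepsilon>0$ such that $F(x)$ is $\varepsilon$-central for $f(x,\omega)$ for all $x$.

For instance, $\varepsilon=\frac12$ works whenever $f(x,\omega)-F(x)$ has a symmetric law. Our main example is *finite-dimensional noise*:

$$f(x,\omega)=F(x)+G(x)\xi,\qquad 0\in\operatorname{int}\operatorname{conv}\operatorname{supp}\xi. \tag{3.2}$$

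Here $\xi=\xi(\omega)\in R^d$ is continuous and $G(x):R^d\to V$ is linear. Two cases are of particular interest.

* If $f$ is a polynomial in $\omega$ with coefficients depending on $x$, then (3.2) holds with $F=\mathbf Ef$. Take for $\xi$ a basis of the span of the centered monomials, viewed as random variables.
* If $f$ is affine in $\omega$ and $\omega$ has a density that is positive near $\bar\omega$, then (3.2) holds with $F=f(\cdot,\bar\omega)$ and $\xi=\omega-\bar\omega$.

Neighborhoods of laws always refer to weak convergence.

**Lemma 3.1** *Let $\xi$ be as in (3.2). There are $\varepsilon>0$ and a neighborhood of its law such that $y$ is $\varepsilon$-central for $y+G\xi'$, for all $y$, all linear $G$, and all $\xi'$ with law in that neighborhood.*

*Proof* Otherwise there are $\xi_l\to\xi$ in law and unit vectors $a_l\to a$ with $\mathcal P(a_l^T\xi_l\ge0)\to0$. The portmanteau theorem gives $\mathcal P(a^T\xi>0)=0$, contrary to (3.2). □

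**Definition 3.2** For $t>0$, let

$$\mathcal K_t(x)=\{w\in\mathcal K:\ \langle x_{[j]}^2,w_{[j]}\rangle\le t^2\operatorname{tr}w_{[j]},\ j=1,\dots,m\}.$$

The *convexified residual* is

$$\hat r(x,y)=\inf\{t>0:\ \|x_-\|\le t,\ \operatorname{dist}(y,\mathcal K_t(x))\le t\}.$$

**Lemma 3.2** *If $c$ is an idempotent and $w\in\mathcal K\cap V(c,1)$, then*

$$r(x,w)^2\le\|x_-\|^2+2\langle x^2,c\rangle .$$

*Proof* Let $P_1,P_{1/2},P_0$ be the projections in (J2). The vector $z=P_0x_+$ is complementary to $w$, so

$$r(x,w)^2\le\|x-z\|^2=\|P_1x\|^2+\|P_{1/2}x\|^2+\|P_0x_-\|^2.$$

Moreover, $\langle x^2,c\rangle=\langle x,L_cx\rangle=\|P_1x\|^2+\frac12\|P_{1/2}x\|^2$. □

The next theorem shows that $\hat r(x,\cdot)$ is, up to a constant factor, the largest quasiconvex minorant of $r(x,\cdot)$. Part (b) uses a rank-one decomposition of the kind introduced by Sturm and Zhang [9], obtained here by Pataki's face-dimension argument [8].

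**Theorem 3.1**

*(a) $\hat r\le r$, and the sublevel sets of $\hat r(x,\cdot)$ are closed and convex.*

*(b) If $\hat r(x,y)<t$, then $y=\frac1n\sum_{i=1}^ny^i$ with $r(x,y^i)\le(1+\sqrt{2m+1})\,t$ for every $i$.*

*(c) If $y$ is $\varepsilon$-central for $Y$, then $\varepsilon\,\hat r(x,y)^2\le\mathbf E\,r(x,Y)^2$.*

*Proof* (a) Let $\phi=\phi_{NR}(x,y)$, $z=x-\phi$ and $w=y-\phi$. By (J1) and associativity of the inner product, in each simple factor

$$\langle x^2,w\rangle=\langle z+2\phi,z\circ w\rangle+\langle\phi^2,w\rangle=\langle\phi^2,w\rangle\le r(x,y)^2\operatorname{tr}w.$$

Since $\|y-w\|=r(x,y)\ge\|x_-\|$, this gives $\hat r\le r$.

The sets $\mathcal K_t(x)$ are closed convex cones increasing with $t$. Hence $\{y:\hat r(x,y)\le t\}$ is either empty or the intersection of the closed convex sets $\{y:\operatorname{dist}(y,\mathcal K_{t'}(x))\le t'\}$ over $t'>t$.

(b) Choose $w\in\mathcal K_t(x)$ with $\|y-w\|\le t$. In a simple factor with $w_{[j]}\ne0$, consider the compact convex set

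$$D=\{a\succeq0:\ \operatorname{tr}a=1,\ \langle x_{[j]}^2,a\rangle\le t^2\}.$$

By (J3), a point of $D$ of rank at least two can be moved in two opposite directions within the cone while both linear functionals stay fixed. So the extreme points of $D$ are primitive idempotents.

By Carathéodory's theorem, $w_{[j]}=\frac1n\sum_{i=1}^n a_{ij}c_{ij}$ with $a_{ij}\ge0$ and primitive idempotents $c_{ij}\in D$. If $w_{[j]}=0$, take $a_{ij}=0$ and $c_{ij}=0$.

Put $w^i=\sum_ja_{ij}c_{ij}$. Lemma 3.2 with $c=\sum_jc_{ij}$ gives $r(x,w^i)^2\le(2m+1)t^2$. Now take $y^i=w^i+y-w$.

(c) Let $0<t<\hat r(x,y)$. By (a), some closed half-space contains $y$ and misses $\{\hat r(x,\cdot)\le t\}$. Thus $\mathcal P(r(x,Y)>t)\ge\varepsilon$. Let $t\uparrow\hat r(x,y)$. □

We next measure how much convexification can lower the residual.

**Theorem 3.2** *Write $r=r(x,y)$ and $\hat r=\hat r(x,y)$. With $C$ depending only on $V$,*

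$$r\le C\big(\hat r+\hat r^{2/3}\|y\|^{1/3}\big). \tag{3.3}$$

*On an orthant, $r\le C\hat r$. On $\mathcal K^n$ with $n\ge3$, if $\lambda_1(y)$ is the smaller eigenvalue of $y$, then*

$$r\le C\hat r+[\lambda_1(y)]_+ \tag{3.4}$$

*and, for $x\neq0$,*

$$r\le C\Big(\hat r+\hat r^2\,\frac{\|y\|}{\|x\|^2}\Big). \tag{3.5}$$

*Proof* Fix $t>\hat r$ and $w\in\mathcal K_t(x)$ with $\|y-w\|\le t$. It suffices to prove each bound with $t$ in place of $\hat r$. Let $w=\sum_i\ell_ic_i$ be a spectral decomposition. Then

$$\sum_i\ell_i\langle x^2,c_i\rangle\le t^2\operatorname{tr}w=:\theta^3, \tag{3.6}$$

and all terms are nonnegative.

Let $c$ be the sum of those $c_i$ with $\ell_i>\theta$. By (3.6), $\langle x^2,c\rangle\le\theta^2$. Deleting the other terms moves $w$ by at most $\sqrt n\,\theta$. Lemma 3.2 gives $r\le C(t+\theta)$. Since $\operatorname{tr}w\le C(\|y\|+t)$, this proves (3.3).

On an orthant, each coordinate has $w_{[j]}=0$ or $|x_{[j]}|\le t$. Apply Lemma 3.2 with $c$ the indicator vector of the support of $w$.

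On $\mathcal K^n$, order the eigenvalues so that $\ell_1\le\ell_2$. If $w=0$ or $\|x\|\le t$, then $r\le2t$. Otherwise (3.6) gives

$$\langle x^2,c_2\rangle\le2t^2,\qquad \ell_1\|x\|^2\le t^2\operatorname{tr}w.$$

Applying Lemma 3.2 to $\ell_2c_2$ yields $r\le(1+\sqrt5)t+\ell_1$. Finally, $\ell_1\le\lambda_1(y)+t$ gives (3.4), and $\ell_1\le C(t^2\|y\|/\|x\|^2+t)$ gives (3.5). □

## 4 The boundedness of level sets

We first fix the noise and let the nominal map vary.

**Definition 4.1** A random vector $\xi$ as in (3.2) is *safe* for $\mathcal K$ if there is $C$ such that

$$r(x,y)^2\le C\,\mathbf E\,r(x,y+G\xi')^2 \tag{4.1}$$

for all $x,y$, all linear $G$, and all $\xi'$ whose law lies in a fixed neighborhood of the law of $\xi$.

If $\xi$ is safe and $F$ is τ-$R_0$, then (1.1) has bounded level sets, by Lemma 2.1.

**Theorem 4.1** *Let $\xi$ be as in (3.2), and suppose that no nonzero polynomial of degree at most $n$ vanishes on its support. Then $\xi$ is safe for every symmetric cone of dimension $n$.*

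*In particular, suppose that $f$ is affine in $\omega$, that $\omega$ has a density that is positive near $\bar\omega$, and that $f(\cdot,\bar\omega)$ is τ-$R_0$. Then (1.1) has bounded level sets.*

*Proof* Choose finitely many points of the support such that their convex hull contains $0$ in its interior and no nonzero polynomial of degree at most $n$ vanishes at all of them. Both properties are stable under perturbation. So there are open balls around these points and $\delta>0$ such that any choice of one point $\zeta_i$ from each ball satisfies:

* $0=\sum_i\pi_i\zeta_i$ for some $\pi_i\ge\delta$ with $\sum_i\pi_i=1$;
* $\|Q(0)\|\le\delta^{-1}\max_i\|Q(\zeta_i)\|$ for all $V$-valued polynomials $Q$ of degree at most $n$.

After decreasing $\delta$, each ball has probability at least $\delta$ under all laws near that of $\xi$.

Put $y(\zeta)=y+G\zeta$, and let $t>0$ satisfy $t^2>\delta^{-1}\mathbf E\,r(x,y(\xi'))^2$. We can choose the $\zeta_i$ with $r(x,y(\zeta_i))\le t$. It remains to prove that $r(x,y)\le Ct$.

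Define

$$a(\zeta)=x+y(\zeta)+3te,\qquad \psi(\zeta)=L_{a(\zeta)}^{-1}\big(x\circ y(\zeta)\big).$$

Then $a(\zeta_i)\succeq te$ and $a(0)=\sum_i\pi_ia(\zeta_i)$. Hence $a(0)\succeq te$ and $a(\zeta_i)\preceq\delta^{-1}a(0)$. By (J4),

$$0<\det L_{a(\zeta_i)}\le\delta^{-n}\det L_{a(0)}. \tag{4.2}$$

For $\phi=\phi_{NR}(x,y(\zeta_i))$, (J1) gives $x\circ y(\zeta_i)=a(\zeta_i)\circ\phi-3t\phi-\phi^2$. Since $\|L_{a(\zeta_i)}^{-1}\|\le1/t$, we obtain $\|\psi(\zeta_i)\|\le5t$.

By Cramer's rule, $Q(\zeta)=\det L_{a(\zeta)}\cdot\psi(\zeta)$ extends to a polynomial of degree at most $n$. The second property of the $\zeta_i$ and (4.2) therefore give $\|\psi(0)\|\le Ct$.

Put $x'=x-\psi(0)$ and $y'=y-\psi(0)$. Then

$$(x'+y')^2-(x'-y')^2=4\,x'\circ y'=4\big(3t\psi(0)+\psi(0)^2\big),$$

which has norm at most $Ct^2$. If $g,h\succeq0$, $\eta\ge0$ and $g^2\preceq h^2+\eta^2e$, then $g\preceq h+\eta e$ by (J4). Applying this in both directions gives $\big\||x'+y'|-|x'-y'|\big\|\le Ct$.

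Also $x'+y'\succeq-Cte$, so $x'+y'$ is within $Ct$ of $|x'+y'|$. As $2\phi_{NR}(x',y')=x'+y'-|x'-y'|$, we get $r(x',y')\le Ct$. Hence $r(x,y)\le Ct$. □

The last assertion of Theorem 4.1 does not extend to the mean of a map that is quadratic in $\omega$.

**Example 4.1** On $\mathcal K^n$ with $n\ge3$, let

$$p=(1,1,0,\dots,0),\qquad q=(1,-1,0,\dots,0),\qquad v=(0,0,1,0,\dots,0).$$

Let $\omega$ have a continuous, compactly supported density with mean $0$ and variance $1$. Put

$$f(x,\omega)=\omega^2x+x_1^3q+2\omega x_1^2v,\qquad F(x)=\mathbf Ef(x,\omega)=x+x_1^3q.$$

If $x_1\ge0$, then $F(x)\succeq x$, so $r(x,F(x))=\|x\|$. If $x_1<0$, then $r(x,F(x))\ge\|x_-\|\ge\|x\|/\sqrt2$. Thus $F$ is τ-$R_0$, and the nominal problem has the unique solution $0$ with a global Lipschitz error bound.

For $R\ge1$, however, direct calculation shows that

$$f(Rp,\omega)=\omega^2Rp+R^3q+2\omega R^2v\quad\text{and}\quad z=Rp+\omega^2R^{-1}q-2\omega v \tag{4.3}$$

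lie on the boundary of $\mathcal K^n$ and are orthogonal. Hence $r(Rp,f(Rp,\omega))\le\|Rp-z\|\le C$ for all $\omega\in\Omega$. So (1.1) has an unbounded level set for every $\alpha$.

At $(x,y)=(Rp,F(Rp))$, Lemma 3.1 and Theorem 3.1(c) give $\hat r=O(1)$, while $r\asymp\|x\|\asymp R$ and $\|y\|\asymp R^3$. Thus (3.3) and (3.5) are both attained up to constants.

The noise $(\omega,\omega^2-1)$ in this example lies on a parabola. On products of second-order cones, surfaces of this kind are the only obstruction.

**Theorem 4.2** *Let $\mathcal K$ be a product of second-order cones whose largest block has dimension $\nu\ge3$, and let $\xi$ be as in (3.2). The following are equivalent.*

*(i) There are no $B\in R^{(\nu-1)\times d}$ and $b\in R^d$ with $\|B\xi\|_2=1+b^T\xi$ a.s.*

*(ii) $\xi$ is safe for $\mathcal K$.*

*(iii) For every smooth τ-$R_0$ map $F$ and every smooth $G$, the model (1.1) with $f=F+G\xi$ has bounded level sets.*

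*Proof* (i)⇒(ii). Since $r^2$ is a sum over blocks, we may treat one block. Orthant blocks are covered by Lemma 3.1 and Theorems 3.1(c) and 3.2.

Suppose that safety fails on a block $\mathcal K^k$ with $3\le k\le\nu$. By homogeneity, there are $\xi_l\to\xi$ in law and $x^l,y^l,G_l$ such that

$$r(x^l,y^l)=1,\qquad \mathbf E\,r(x^l,y^l+G_l\xi_l)^2\to0.$$

Lemma 3.1 and Theorem 3.1(c) give $\hat r(x^l,y^l)\to0$. By (3.4), $\lambda_1(y^l)\ge\frac12$ for large $l$. In particular $r(0,y^l)=0$, so $\|x^l\|\ge1$. Now (2.2) shows that $\operatorname{dist}(y^l+G_l\xi_l,\operatorname{bd}\mathcal K^k)\to0$ in probability.

Let $T_l$ be the quadratic representation of $(y^l)^{-1/2}$. It is an automorphism of the cone, with $T_ly^l=e$ and $\|T_l\|=1/\lambda_1(y^l)\le2$. With $\Lambda_l=T_lG_l$, we obtain

$$\operatorname{dist}(e+\Lambda_l\xi_l,\operatorname{bd}\mathcal K^k)\to0\quad\text{in probability}.$$

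If $(\Lambda_l)$ were unbounded, dividing by $\|\Lambda_l\|$ along a subsequence would give $\Lambda\ne0$ with $\Lambda\xi\in\mathcal K^k$ a.s. By (3.2), $\Lambda$ would map a neighborhood of $0$ into a pointed cone, which is impossible.

So a subsequence converges to some $\Lambda$ with $e+\Lambda\xi\in\operatorname{bd}\mathcal K^k$ a.s. Writing $\Lambda\xi=(b^T\xi,B\xi)$ and padding $B$ with zero rows contradicts (i).

(ii)⇒(iii) was noted after Definition 4.1.

(iii)⇒(i). Suppose that (i) fails. We work in the largest block, with unit $e$, and set the other components to zero. Then $Z=e+\Lambda\xi\in\operatorname{bd}\mathcal K^\nu$ a.s. for some linear $\Lambda$.

This cone has uncountably many extreme rays, so some primitive idempotent $c$ satisfies $\mathcal P(Z\in(0,\infty)c)=0$. Let $c'=e-c$, and for $\beta>0$ let $T_\beta$ be the quadratic representation of $c+\beta c'$. This automorphism multiplies $V(c,1)$, $V(c,\frac12)$, $V(c,0)$ by $1$, $\beta$, $\beta^2$, respectively.

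Almost surely, either $Z=0$ or $\langle Z,c'\rangle>0$. In the first case, $r(c,T_\beta Z)=0$. In the second, $T_\beta Z$ is a positive multiple of a primitive idempotent $c_\beta$, and $c_\beta\to c'$ as $\beta\to\infty$. Lemma 3.2 then gives $r(c,T_\beta Z)^2\le2\langle c,c_\beta\rangle\to0$. By bounded convergence, there are $\beta_k$ with $\mathbf E\,r(kc,kT_{\beta_k}Z)^2\le1$ for $k=1,2,\dots$.

Let $\chi\ge0$ be smooth and supported in $\{\|x\|<\frac12\}$, with $\chi(0)=1$. Put

$$F(x)=x+\sum_k\chi(x-kc)\,k\beta_k^2c',\qquad G(x)=\sum_k\chi(x-kc)\,kT_{\beta_k}\Lambda.$$

Since $F(x)\succeq x$, we have $r(x,F(x))=\|x\|$. But $f(kc,\omega)=kT_{\beta_k}Z$, so $s(kc)\le1$ and (iii) fails. □

For example, on these cones a scalar noise is unsafe exactly when it takes two values.

We now fix the nominal map and let the noise vary.

**Theorem 4.3** *On every symmetric cone, the following are equivalent for a continuous map $F$.*

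*(i) $\hat r(x,F(x))$ is coercive.*

*(ii) Model (1.1) has bounded level sets for every $f$ for which $F$ is central.*

*(iii) Model (1.1) has bounded level sets for every $f$ of the form (3.2) in which $\mathbf E\xi=0$, $G$ is smooth, and $\omega$ has a continuous density.*

*Proof* Theorem 3.1(c) gives (i)⇒(ii), and Lemma 3.1 gives (ii)⇒(iii).

Suppose that (i) fails. Take $t$ and points $x^k$ at mutual distance at least $1$, with $\|x^k\|\to\infty$ and $\hat r(x^k,F(x^k))<t$. By Theorem 3.1(b), $F(x^k)=\frac1n\sum_iy^{k,i}$ with $r(x^k,y^{k,i})\le Ct$.

Let $\omega$ have a continuous density giving mass $1/n$ to each of $n$ disjoint compact intervals $I_i$, and let $\Omega$ be their union. Put $\xi_i=1_{I_i}(\omega)-1/n$ for $i<n$. With $\chi$ as above, define

$$G(x)\xi=\sum_k\chi(x-x^k)\sum_{i<n}\xi_i\,(y^{k,i}-y^{k,n}).$$

Then $f(x^k,\omega)=y^{k,i}$ for $\omega\in I_i$, $i=1,\dots,n$. So $s(x^k)\le Ct$ and (iii) fails. □

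We call $F$ *robustly τ-$R_0$* if it has these equivalent properties. Since $\hat r\le r$, such a map is τ-$R_0$.

**Theorem 4.4** *Let $\gamma$ be any positive function with $\gamma(R)\to\infty$ as $R\to\infty$. All growth bounds below are as $\|x\|\to\infty$.*

*(a) On an orthant, every τ-$R_0$ map is robustly τ-$R_0$.*

*(b) On $\mathcal K^n$ with $n\ge3$, every τ-$R_0$ map with $\|F(x)\|=O(\|x\|^2)$ is robustly τ-$R_0$. Some smooth τ-$R_0$ map with $\|F(x)\|=O(\|x\|^2\gamma(\|x\|))$ is not.*

*(c) On every other symmetric cone, some smooth τ-$R_0$ map with $\|F(x)\|=O(\gamma(\|x\|))$ is not robustly τ-$R_0$.*

*(d) On every symmetric cone, $F$ is robustly τ-$R_0$ if $r(x,F(x))^3/(1+\|F(x)\|)$ is coercive.*

*Proof* Suppose that $\hat r(x,F(x))$ is bounded along a sequence with $\|x\|\to\infty$. By Theorem 3.2, $r(x,F(x))$ is then bounded in case (a), and also in case (b) under quadratic growth. On every cone, (3.3) gives $r^3\le C(1+\|F(x)\|)$ along the sequence. This proves the positive assertions.

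For the negative part of (b), take $f$ and $F$ from Example 4.1. Choose a smooth $a:V\to(0,1]$ with $a(x)\|x\|\to\infty$ and $a(x)\|x\|=O(\gamma(\|x\|))$. The mean $aF$ of $af$ has the required growth. Positive scaling preserves the complementarity in (4.3), so the model for $af$ has an unbounded level set.

It remains to check that $aF$ is τ-$R_0$. If $x_1<0$, its residual is at least $\|x\|/\sqrt2$. If $x_1\ge0$, put $\phi=\phi_{NR}(x,aF(x))$ and $z=x-\phi$. Since $F(x)\succeq x$,

$$0=\langle z,aF(x)-\phi\rangle\ge a\|z\|^2-(1-a)\|z\|\|\phi\|.$$

Hence $\|\phi\|\ge a(\|z\|+\|\phi\|)\ge a\|x\|$, which tends to infinity.

(c) Here there are orthogonal primitive idempotents $c_1,c_2,c_3$, with $c_1$ and $c_2$ in the same simple factor. The subalgebra $V(c_1+c_2,1)$ is simple of rank two. We use the notation of Example 4.1 in it, with $p=2c_1$ and $q=2c_2$.

Let $R(\sigma)\ge1$ be smooth and coercive on the real line, and put

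$$X(\sigma)=R(\sigma)p+\sigma c_3,\qquad Y(\sigma)=R(\sigma)p+R(\sigma)^3q.$$

These vectors share a Jordan frame, so $r(X(\sigma),Y(\sigma))\ge2R(\sigma)$. For $\sigma\ge0$, adding $\sigma c_3$ to $z$ preserves the complementarity in (4.3). Lemma 3.1 and Theorem 3.1(c) therefore give $\hat r(X(\sigma),Y(\sigma))\le C$ for $\sigma\ge0$.

Let $h\ge0$ be smooth and coercive on $V$, with $h(0)=0$. Define

$$F(x)=Y(\sigma)+h(x-X(\sigma))\,e,\qquad \sigma=\langle x,c_3\rangle.$$

Since $F(X(\sigma))=Y(\sigma)$, this map is not robustly τ-$R_0$. It has the required growth if $R$ and $h$ grow slowly enough.

Finally, fix $t$ and suppose that $r(x,F(x))\le t<\|x\|$. As $Y(\sigma)\in\mathcal K$, (2.2) gives $h(x-X(\sigma))\le t$. So $x-X(\sigma)$ and $F(x)-Y(\sigma)$ are bounded in terms of $t$. Lipschitz continuity of $r$ then bounds $R(\sigma)$, hence $\sigma$, and hence $x$. Thus $F$ is τ-$R_0$. □

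**Remark 4.1** Adding one scalar variable already breaks the quadratic guarantee for polynomial maps. On $\mathcal K^3\times R_+$, take

$$f((x,\sigma),\omega)=(\omega^2x+x_1\sigma q+2\omega\sigma v,\ \sigma-x_1^2).$$

By (4.3), its residual is bounded along $(Rp,R^2)$, $R\ge1$.

Its mean is nevertheless τ-$R_0$. Indeed, a bounded nominal residual forces $x_-$ to be bounded and $\sigma\ge x_1^2-C$. If $\|x\|\to\infty$, then eventually $x_1\sigma>0$, and the first block has residual $\|x\|$. So $x$ is bounded, and the second block then bounds $\sigma$.

For monotone nominal maps no growth condition is needed. The individual scenarios need not be monotone.

**Theorem 4.5** *On every symmetric cone, a continuous monotone τ-$R_0$ map is robustly τ-$R_0$.*

*Proof* For $\theta\in[0,1]$, let

$$F_\theta(x)=(1-\theta)F(x)+\theta(x+F(0)),\qquad H_\theta(x)=\phi_{NR}(x,F_\theta(x)).$$

The vector $\phi_0=H_\theta(0)$ does not depend on $\theta$. If $H_\theta(x)=\phi_0$, then both $(x-\phi_0,F_\theta(x)-\phi_0)$ and $(-\phi_0,F(0)-\phi_0)$ are complementary. Therefore

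$$\theta\|x\|^2\le\langle x,F_\theta(x)-F_\theta(0)\rangle\le0.$$

By Lemma 2.1, $H_0$ is proper. So the whole homotopy avoids $\phi_0$ on large spheres. As $H_1$ is a translation, the proper map $H_0$ has degree one and is onto.

Fix $t>0$ and choose $a$ with $H_0(a)=(t+1)e$. Then $a\succeq(t+1)e$ and $F(a)\succeq(t+1)e$.

Suppose that $\hat r(x,F(x))<t$. Write $F(x)=w+h$ with $w\in\mathcal K_t(x)$ and $\|h\|\le t$. From $2tx\preceq x^2+t^2e$ we get $\langle x,w\rangle\le t\operatorname{tr}w\le\langle a,w\rangle$.

Put $g=F(a)-h\succeq e$. Monotonicity gives $\langle g,x-a\rangle\le\langle w,x-a\rangle\le0$. Hence

$$\operatorname{tr}x_+\le\langle g,x_+\rangle\le\langle g,a+x_-\rangle\le(\|F(a)\|+t)(\|a\|+t).$$

Since also $\|x_-\|\le t$, such points $x$ form a bounded set. □

## 5 Convergence analysis

Let $\omega^1,\omega^2,\dots$ be independent copies of $\omega$, and let $\mu_N\downarrow0$. The smoothed sample average approximation of [7] minimizes

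$$\Theta_N(x,u)=u+\frac{\mu_N}{(1-\alpha)N}\sum_{i=1}^N\ln\Big(1+\exp\frac{\Phi_{FB}(x,f(x,\omega^i))-u}{\mu_N}\Big)$$

over $V\times R_+$. Let $S_N$ be its solution set, and let $S$ be that of (1.1).

**Theorem 5.1** *Let $f$ have the form (3.2). Suppose either that $F$ is robustly τ-$R_0$, or that $F$ is τ-$R_0$ and $\xi$ is safe. Then $S$ is nonempty and compact, and with probability one the following hold.*

*(a) There is $N_0$ such that $\bigcup_{N\ge N_0}\{\Theta_N\le\gamma\}$ is bounded for every real $\gamma$. In particular, $S_N$ is nonempty and compact for $N\ge N_0$.*

*(b) $\min\Theta_N\to\min\Theta$ and $\sup_{(x,u)\in S_N}\operatorname{dist}((x,u),S)\to0$.*

*Proof* The function $\Theta$ is continuous and has bounded level sets by Sect. 4. This gives the assertion about $S$.

With probability one, the empirical laws of $\xi$ converge weakly to its law. From some $N_0$ on, they lie in the neighborhood of Lemma 3.1 in the first case, and in that of Definition 4.1 in the second.

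The smoothing function exceeds $[\cdot]_+$ by an amount between $0$ and $\mu_N\ln2$. Apply (2.1) and (3.1) to the empirical law, together with Theorem 3.1(c) or (4.1). This gives $\kappa>0$ such that

$$\Theta_N(x,u)\ge\max\{u,\kappa\,g(x)^2\}\qquad(N\ge N_0),$$

where $g(x)=\hat r(x,F(x))$ in the first case and $g(x)=r(x,F(x))$ in the second. In both cases $g$ is coercive, which proves (a).

The numbers $\Theta_N(0,0)$ are bounded. So one compact set contains $S$ and all $S_N$ with $N\ge N_0$. For $(x,u)$ in this set, the functions

$$\xi\mapsto[\Phi_{FB}(x,F(x)+G(x)\xi)-u]_+$$

are uniformly bounded and equicontinuous on the compact support of $\xi$. Weak convergence and the smoothing bound therefore give $\Theta_N\to\Theta$ uniformly on this set. This implies (b). □

## 6 Conclusions

On every symmetric cone, equi-coercivity can be dropped when the data are affine in a parameter whose density is positive near a τ-$R_0$ scenario. For more general central noise, averaging nearly complementary values can produce a large residual, because the boundary of the cone is curved. The convexified residual measures this effect up to constants. It leads to an exact criterion on the nominal map and to a sharp quadratic threshold on one second-order cone.

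The exact description of safe noise laws is proved here only for products of second-order cones. For semidefinite cones of order at least three, Theorem 4.1 gives a sufficient condition, and we leave the exact condition open.
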